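# A SHORT CONVERGENCE PROOF FOR GMRES WITH SEMI-CONVERGENT INNER ITERATIONS FOR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morikuni and Hayami proved that BA-GMRES, preconditioned by a fixed number of stationary iterations for the normal equations, reaches a least squares solution without breakdown in exact arithmetic, provided that the powers of the iteration matrix converge. The coefficient matrix, the right-hand side, and the initial approximation are arbitrary. We give a self-contained proof in three short paragraphs. Apart from a dimension count, it uses only two facts about a convergent sequence: its successive differences tend to zero, and it is constant if it is periodic. Eigenvalues, the Jordan canonical form, and the known convergence theorems for GMRES on singular systems are not needed. Under the analogous hypothesis, the same approach shows that AB-GMRES applied to a consistent system reaches the solution nearest to the initial approximation.

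**Key words.** least squares problems, GMRES method, inner iterations, semi-convergent matrix, breakdown, rank-deficient problem

**AMS subject classifications.** 65F08, 65F10, 65F20

## 1. Introduction

Let $A\in\mathbf{R}^{m\times n}$ have any rank, and let $\boldsymbol{b}\in\mathbf{R}^m$. We are concerned with the least squares problem

$$\min_{\boldsymbol{x}\in\mathbf{R}^n}\|\boldsymbol{b}-A\boldsymbol{x}\|_2. \tag{1.1}$$

Its solutions, which always exist, are those of the normal equations

$$A^{\mathsf T}A\boldsymbol{x}=A^{\mathsf T}\boldsymbol{b}. \tag{1.2}$$

Hayami, Yin, and Ito [4] treated (1.1) by choosing $B\in\mathbf{R}^{n\times m}$ and running the generalized minimal residual method (GMRES) [13] with the square matrix $BA$ or $AB$. The resulting methods are known as BA-GMRES and AB-GMRES. Morikuni and Hayami [8] let a few steps of a stationary iterative method play the role of $B$. Their main theorem in [9, Theorem 4.7] states that BA-GMRES then solves (1.1) without breakdown whenever the iteration matrix $H$ is semi-convergent, that is, whenever its powers converge. See [10] for the journal version.

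The proof in [9] starts from the spectral characterization of semi-convergence [5], [12], and computes the index of $BA$ and the range of $B^{\mathsf T}$ from a Jordan canonical form. It then invokes an equivalence theorem for preconditioned least squares problems [4, Theorem 3.11] and the theorem of Brown and Walker on singular systems [1, Theorem 2.6]. The shortest earlier proof that we know is due to Morikuni [7, Theorem 2.4], who treats consistent square systems. It also relies on the spectral characterization, the Jordan form, and the Brown–Walker theorem.

In this paper, we derive the theorem directly from the convergence of the powers of $H$. No result from the literature is used in the proof. The theorem is that of Morikuni and Hayami, and our contribution is the shorter argument.

The ingredients have precedents. The dimension count that ends Lemma 2.2 is the usual termination argument for GMRES [13], [1], and it is standard to compare GMRES with the Richardson iteration. The relation between the limit of the powers of a matrix and its fixed vectors is classical; see, e.g., [6]. Sidi [14] showed that extrapolating a stationary iteration can solve a consistent singular system in finitely many steps. Collard and Lindstrom [2, Corollary 20] recently showed that GMRES recovers the limit of the Douglas–Rachford iteration for two intersecting affine subspaces. They also pass to the limit in the underlying iteration, and they obtain the required nonsingularity from a principal-angle decomposition.

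Section 2 contains the only lemma that we need. Section 3 proves the main theorem and compares the proof with the earlier ones. Section 4 deals with AB-GMRES, and section 5 gives conclusions.

Vectors are written in boldface. Subscripts count outer iterations, and superscripts in parentheses count stationary iterations. The range and null space of $A$ are $\mathcal{R}(A)$ and $\mathcal{N}(A)$. Arithmetic is exact, and GMRES is not restarted.

## 2. GMRES method on possibly singular linear systems

Let $\tilde A$ be a real square matrix. Given a system $\tilde A\tilde{\boldsymbol{x}}=\tilde{\boldsymbol{b}}$ and an initial approximation $\tilde{\boldsymbol{x}}_0$, put $\tilde{\boldsymbol{r}}_0=\tilde{\boldsymbol{b}}-\tilde A\tilde{\boldsymbol{x}}_0$ and

$$\mathcal{K}_0=\{\boldsymbol{0}\},\qquad \mathcal{K}_k=\mathrm{span}\{\tilde{\boldsymbol{r}}_0,\tilde A\tilde{\boldsymbol{r}}_0,\ldots,\tilde A^{k-1}\tilde{\boldsymbol{r}}_0\}.$$

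The $k$th GMRES iterate $\tilde{\boldsymbol{x}}_k$ minimizes $\|\tilde{\boldsymbol{b}}-\tilde A\tilde{\boldsymbol{x}}\|_2$ over $\tilde{\boldsymbol{x}}_0+\mathcal{K}_k$. We adopt the notion of breakdown used in [9].

**Definition 2.1** ([1, p. 38]). *A breakdown occurs at step $k$ if $\dim\tilde A\mathcal{K}_k<\dim\mathcal{K}_k$ or $\dim\mathcal{K}_k<k$.*

At a step without breakdown, the minimizer is unique. GMRES *determines a solution without breakdown* if, for some $k\ge0$, no breakdown occurs at steps $1,\ldots,k$ and the $k$th iterate is a solution.

Let $d\ge0$ be the largest integer with $\dim\mathcal{K}_d=d$. By maximality, $\tilde A^d\tilde{\boldsymbol{r}}_0\in\mathcal{K}_d$. Therefore

$$\tilde{\boldsymbol{r}}_0\in\mathcal{K}_d,\qquad \tilde A\mathcal{K}_d\subseteq\mathcal{K}_d,\qquad \dim\mathcal{K}_k=k\quad(0\le k\le d). \tag{2.1}$$

The vectors $(\mathrm{I}-\tilde A)^j\tilde{\boldsymbol{r}}_0$ are the residuals of the Richardson iteration started at $\tilde{\boldsymbol{x}}_0$. The lemma says that GMRES succeeds whenever these residuals tend to zero.

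**Lemma 2.2.** *If $(\mathrm{I}-\tilde A)^j\tilde{\boldsymbol{r}}_0\to\boldsymbol{0}$ as $j\to\infty$, then no breakdown occurs at steps $1,\ldots,d$, and $\tilde A\tilde{\boldsymbol{x}}_d=\tilde{\boldsymbol{b}}$.*

*Proof.* Each $\boldsymbol{v}\in\mathcal{K}_d$ equals $p(\tilde A)\tilde{\boldsymbol{r}}_0$ for some polynomial $p$, so

$$(\mathrm{I}-\tilde A)^j\boldsymbol{v}=p(\tilde A)(\mathrm{I}-\tilde A)^j\tilde{\boldsymbol{r}}_0\to\boldsymbol{0}. \tag{2.2}$$

If $\tilde A\boldsymbol{v}=\boldsymbol{0}$, the left-hand side is $\boldsymbol{v}$ for every $j$, and hence $\boldsymbol{v}=\boldsymbol{0}$. Thus $\tilde A$ is one-to-one on $\mathcal{K}_d$, and $\dim\tilde A\mathcal{K}_k=\dim\mathcal{K}_k=k$ for all $k\le d$. In particular, (2.1) gives $\tilde A\mathcal{K}_d=\mathcal{K}_d\ni\tilde{\boldsymbol{r}}_0$. The residual norm at step $d$, which is $\min_{\boldsymbol{v}\in\mathcal{K}_d}\|\tilde{\boldsymbol{r}}_0-\tilde A\boldsymbol{v}\|_2$, is therefore zero. □

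The lemma also covers the (modified) Gram–Schmidt implementation, which stops when the subdiagonal entry $h_{k+1,k}$ of the Hessenberg matrix vanishes. That entry vanishes exactly when $\mathcal{K}_{k+1}=\mathcal{K}_k$, which first happens at $k=d$. If $d=0$, then $\tilde{\boldsymbol{r}}_0=\boldsymbol{0}$ and no step is taken.

## 3. BA-GMRES preconditioned by inner iterations

Take a splitting $A^{\mathsf T}A=M-N$ with $M$ nonsingular, and let $H=M^{-1}N$, so that

$$A^{\mathsf T}A=M(\mathrm{I}-H). \tag{3.1}$$

Fix $\ell\ge1$. The preconditioner acts on $\boldsymbol{c}\in\mathbf{R}^m$ through the inner iterations

$$\boldsymbol{z}^{(0)}=\boldsymbol{0},\qquad \boldsymbol{z}^{(i)}=H\boldsymbol{z}^{(i-1)}+M^{-1}A^{\mathsf T}\boldsymbol{c}\quad(i=1,\ldots,\ell).$$

Their result is $\boldsymbol{z}^{(\ell)}=B\boldsymbol{c}$, where

$$B=\sum_{i=0}^{\ell-1}H^iM^{-1}A^{\mathsf T},\qquad\text{and hence}\qquad BA=\sum_{i=0}^{\ell-1}H^i(\mathrm{I}-H)=\mathrm{I}-H^\ell. \tag{3.2}$$

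BA-GMRES with $\ell$ inner iterations [9, Algorithm 4.1] is GMRES applied to $BA\boldsymbol{x}=B\boldsymbol{b}$ from an initial approximation $\boldsymbol{x}_0$. In this section, $\mathcal{K}_k$ and $d$ refer to that system.

**Definition 3.1.** *A square matrix is semi-convergent if the sequence of its powers has a limit.*

### 3.1. Convergence theory

We can now prove the main theorem.

**Theorem 3.2** (Morikuni and Hayami [9, Theorem 4.7]). *Let $A\in\mathbf{R}^{m\times n}$ be arbitrary, and let $H$ be semi-convergent. For every $\ell\ge1$, $\boldsymbol{b}\in\mathbf{R}^m$, and $\boldsymbol{x}_0\in\mathbf{R}^n$, BA-GMRES with $\ell$ inner iterations determines a solution of* (1.1) *without breakdown.*

*Proof.* Let $\hat{\boldsymbol{x}}$ solve (1.2). Since $A^{\mathsf T}\boldsymbol{b}=A^{\mathsf T}A\hat{\boldsymbol{x}}$, (3.2) gives

$$B(\boldsymbol{b}-A\boldsymbol{x})=(\mathrm{I}-H^\ell)(\hat{\boldsymbol{x}}-\boldsymbol{x})\qquad\text{for all }\boldsymbol{x}\in\mathbf{R}^n. \tag{3.3}$$

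Successive differences of a convergent sequence tend to zero, so

$$(\mathrm{I}-BA)^jB(\boldsymbol{b}-A\boldsymbol{x}_0)=\bigl(H^{j\ell}-H^{(j+1)\ell}\bigr)(\hat{\boldsymbol{x}}-\boldsymbol{x}_0)\to\boldsymbol{0}.$$

By Lemma 2.2, the method reaches $\boldsymbol{x}_d$ without breakdown, and $B(\boldsymbol{b}-A\boldsymbol{x}_d)=\boldsymbol{0}$.

By (3.3), the vector $\boldsymbol{w}=\hat{\boldsymbol{x}}-\boldsymbol{x}_d$ satisfies $H^\ell\boldsymbol{w}=\boldsymbol{w}$. The sequence $\boldsymbol{w},H\boldsymbol{w},H^2\boldsymbol{w},\ldots$ is thus both periodic and convergent, so it is constant. Hence

$$A^{\mathsf T}(\boldsymbol{b}-A\boldsymbol{x}_d)=A^{\mathsf T}A\boldsymbol{w}=M(\boldsymbol{w}-H\boldsymbol{w})=\boldsymbol{0},$$

and $\boldsymbol{x}_d$ solves (1.2). □

The hypothesis is exactly that of [9], so the applications given there are unchanged. For example, suppose that $A$ has no zero column, and write $A^{\mathsf T}A=L+D+L^{\mathsf T}$ with $L$ strictly lower triangular and $D$ diagonal. The NR-SOR splitting $M=\omega^{-1}D+L$ has a semi-convergent iteration matrix for $0<\omega<2$ [3], and Theorem 3.2 applies.

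### 3.2. Solution determined by the method

When $A$ has dependent columns, (1.1) has many solutions. The proof also shows which one is found. It can alternatively be expressed through the group inverse; cf. [11, Theorem 2.2].

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, $d\le\operatorname{rank}A$, and $\boldsymbol{x}_d$ is the limit of the stationary iteration*

$$\boldsymbol{x}^{(0)}=\boldsymbol{x}_0,\qquad \boldsymbol{x}^{(i)}=H\boldsymbol{x}^{(i-1)}+M^{-1}A^{\mathsf T}\boldsymbol{b}.$$

*In particular, the solution found does not depend on $\ell$.*

*Proof.* We have $d=\dim BA\mathcal{K}_d\le\operatorname{rank}A$. Since $\boldsymbol{x}_d$ solves (1.2), it is a fixed point of the iteration, and $\boldsymbol{x}^{(i)}-\boldsymbol{x}_d=H^i(\boldsymbol{x}_0-\boldsymbol{x}_d)$. This sequence converges. Its subsequence with $i=j\ell$ tends to zero by (2.2), because $\boldsymbol{x}_0-\boldsymbol{x}_d\in\mathcal{K}_d$. □

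### 3.3. Comparison with previous proofs

The proofs in [9] and [7] share the identity (3.2) with ours. Table 3.1 lists the remaining steps.

**Table 3.1.** *Steps in the proofs of Theorem 3.2.*

| Task | Morikuni and Hayami [9] | Morikuni [7] | This paper |
|---|---|---|---|
| Use semi-convergence | Spectral characterization (Theorem 4.3) | Spectral characterization (Proposition 2.1) | Definition only |
| Exclude null vectors from the Krylov subspace | Index from the Jordan form (Lemmas 4.4, 4.5) | Index from the Jordan form (Lemma 2.3) | Successive differences tend to zero, and (2.2) |
| Show that GMRES terminates | Brown–Walker theorem | Brown–Walker theorem | Dimension count in Lemma 2.2 |
| Return to the original problem | Nonsingularity of $\sum_{i<\ell}H^i$ from the Jordan form, and range conditions (Lemma 4.6, Theorems 1.2, 3.2) | Nonsingularity of $\sum_{i<\ell}H^i$ from the Jordan form (Lemma 2.2) | A convergent periodic sequence is constant |

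The earlier proofs translate a hypothesis about limits into spectral terms, in order to verify an algebraic criterion for GMRES. The criterion in Lemma 2.2 is itself about a limit, so no translation is required.

## 4. AB-GMRES preconditioned by inner iterations

The same lemma handles right preconditioning. Take a splitting $AA^{\mathsf T}=\hat M-\hat N$ with $\hat M$ nonsingular, and let $\hat H=\hat M^{-1}\hat N$. Then $AA^{\mathsf T}=\hat M(\mathrm{I}-\hat H)$, and $\ell$ inner iterations give

$$\hat B=A^{\mathsf T}\sum_{i=0}^{\ell-1}\hat H^i\hat M^{-1},\qquad A\hat B=\mathrm{I}-\hat M\hat H^\ell\hat M^{-1}. \tag{4.1}$$

Let $\boldsymbol{r}_0=\boldsymbol{b}-A\boldsymbol{x}_0$. AB-GMRES with $\ell$ inner iterations [9, Algorithm 5.3] runs GMRES on $A\hat B\boldsymbol{u}=\boldsymbol{r}_0$ from $\boldsymbol{u}_0=\boldsymbol{0}$, and sets $\boldsymbol{x}_k=\boldsymbol{x}_0+\hat B\boldsymbol{u}_k$.

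**Theorem 4.1** (cf. [9, Theorem 5.6]). *Let $\hat H$ be semi-convergent. For every $\ell\ge1$, $\boldsymbol{b}\in\mathcal{R}(A)$, and $\boldsymbol{x}_0\in\mathbf{R}^n$, AB-GMRES with $\ell$ inner iterations determines without breakdown the solution of $A\boldsymbol{x}=\boldsymbol{b}$ nearest to $\boldsymbol{x}_0$ in the Euclidean norm. This is the minimum-norm solution if and only if $\boldsymbol{x}_0\in\mathcal{R}(A^{\mathsf T})$.*

*Proof.* Since $\boldsymbol{r}_0\in\mathcal{R}(A)=\mathcal{R}(AA^{\mathsf T})$, we can write $\boldsymbol{r}_0=\hat M(\mathrm{I}-\hat H)\boldsymbol{y}$ for some $\boldsymbol{y}$. By (4.1),

$$(\mathrm{I}-A\hat B)^j\boldsymbol{r}_0=\hat M\bigl(\hat H^{j\ell}-\hat H^{j\ell+1}\bigr)\boldsymbol{y}\to\boldsymbol{0}.$$

Lemma 2.2 yields $A\hat B\boldsymbol{u}_d=\boldsymbol{r}_0$, that is, $A\boldsymbol{x}_d=\boldsymbol{b}$, without breakdown. The solution set is $\boldsymbol{x}_d+\mathcal{N}(A)$, and $\boldsymbol{x}_d-\boldsymbol{x}_0\in\mathcal{R}(A^{\mathsf T})=\mathcal{N}(A)^\perp$. Hence $\boldsymbol{x}_d$ is the solution nearest to $\boldsymbol{x}_0$. It has minimum norm exactly when it lies in $\mathcal{R}(A^{\mathsf T})$, which holds exactly when $\boldsymbol{x}_0$ does. □

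In the report [9, Theorem 5.6], the minimum-norm conclusion is stated for all $\boldsymbol{x}_0$, but the restriction above cannot be dropped. For $A=[1,\ 0]$, $\boldsymbol{b}=1$, $\hat M=1$, and $\boldsymbol{x}_0=[0,\ 1]^{\mathsf T}$, the method returns $[1,\ 1]^{\mathsf T}$, whereas the minimum-norm solution is $[1,\ 0]^{\mathsf T}$. Theorem 3.2 needs no such restriction.

Neither convergence argument uses the symmetry of $A^{\mathsf T}A$ or $AA^{\mathsf T}$. Let $S\boldsymbol{x}=\boldsymbol{f}$ be any consistent square system, where $S=M(\mathrm{I}-H)$ with $M$ nonsingular and $H$ semi-convergent, and put $C=\sum_{i<\ell}H^iM^{-1}$. Then $CS=\mathrm{I}-H^\ell$ and $SC=\mathrm{I}-MH^\ell M^{-1}$. The same lines show that GMRES preconditioned by $C$ on either side determines a solution without breakdown. This recovers [7, Theorem 2.4] as well.

## 5. Conclusions

We reproved the theorem of Morikuni and Hayami on BA-GMRES with semi-convergent inner iterations, with no restriction on the shape or rank of $A$, the right-hand side, the initial approximation, or the fixed number of inner iterations. Semi-convergence enters twice. It makes the Richardson residuals tend to zero, which excludes breakdown and forces termination. It also makes every vector fixed by $H^\ell$ a fixed vector of $H$, which shows that the last iterate solves the least squares problem. For AB-GMRES on consistent systems, the first observation alone suffices.
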